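# A Kernel Trick for Every p-Norm in Adaptive Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract**—The $p$-norm LMS algorithm has a worst case filtering bound that favors sparse targets and does not depend on the number of features. Kivinen, Warmuth, and Hassibi asked whether it can be combined with anything like the kernel trick. Tensor kernels do this when $p$ is an even integer. We show that for other rational $p$, evaluating the algorithm's hypothesis to high precision is #P-hard. Nevertheless, its bound can be kernelized for every real $p\ge2$. By raising the features to complex powers, we obtain a deterministic filter that uses only kernels of $2\lceil p/2\rceil$ arguments and attains the bound with a constant at most five percent larger. For fixed $p$ it runs in polynomial time on Volterra expansions and all other path features. We prove that no smaller number of arguments suffices, and we determine, up to constant factors, the best possible bound for every number of arguments. A randomized variant has a running time whose exponent is optimal up to an additive constant.

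**Index Terms**—Adaptive filtering, complex interpolation, $H^\infty$ bounds, kernel methods, lower bounds, online learning.

## I. INTRODUCTION

Consider a system whose output at trial $t=1,\dots,T$ is

$$y_t=u\cdot x_t+v_t ,$$

with input $x_t\in\mathbf R^n$, unknown target $u$, and arbitrary noise $v_t$. An *a priori* filter produces an estimate $\hat y_t$ of $u\cdot x_t$ before it sees $y_t$. Let $p\ge2$ and $1/p+1/q=1$. We say that a filter *has constant $C$* if

$$\sum_{t=1}^T(u\cdot x_t-\hat y_t)^2\le\sum_{t=1}^T(u\cdot x_t-y_t)^2+CX_p^2\|u\|_q^2 \tag{1}$$

for all $u$ and all data with $\|x_t\|_p\le X_p$. The number $X_p$ is known, so we rescale and take $X_p=1$.

For $p=2$, the LMS algorithm has constant 1 [2]. Building on [3] and [4], Kivinen, Warmuth, and Hassibi [1] showed that the $p$-norm LMS algorithm has constant $p-1$. This constant depends on neither $n$ nor $T$, and for sparse targets and dense inputs the bound with $p>2$ can be far smaller than the LMS bound.

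For a nonlinear system, $x_t$ is a vector of features of the raw signal and is too long to write down. Our running example is the class of *path features* [5]. Fix a directed acyclic graph with $E$ edges, a source, and a sink. Each raw input puts a real weight on every edge. There is one feature for each path from source to sink, and its value is the product of the weights on the path. Volterra expansions, ANOVA expansions, tensor product bases, and the products of all subsets of the variables have this form. Although $n$ may be exponential in $E$, dynamic programming sums the products over all paths in $O(E)$ operations.

LMS can exploit this because it needs only dot products. However, algorithms that need only dot products learn sparse targets slowly [6]–[8]. Multiplicative algorithms learn them quickly, but can be intractable to simulate [9]. The concluding section of [1] poses the problem of finding an analog of the kernel trick for $p\ne2$, and is pessimistic about it.

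One case has since been understood. When $p$ is an even integer, the hypothesis can be expanded in the *tensor kernel* $\sum_i x^1_i\cdots x^p_i$ of $p$ inputs [10], [11]. For other $p$, the method of [10] falls back on explicit features, and the kernels of [12] depend on a subdivision by sign patterns. Replacing $p$ by a nearby even $r$ costs a factor $n^{2|1/p-1/r|}$ in (1), which is exponential in our setting. Random features give approximations for general exponents in a statistical model [13]. To our knowledge, no filter has been known to achieve (1) for a noneven $p$ with both its constant and its running time independent of $n$.

To state the problem in general, we call a function of $k$ vectors a *kernel of order $k$* if it is unchanged when the same permutation is applied to the coordinates of all of them. A *kernel filter of order $k$* sees the past outputs, and may evaluate any kernels of order at most $k$ on the inputs received so far. It has no other access to the inputs. Every rotation invariant algorithm is a kernel filter of order 2.

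Our results are as follows.

1. For every real $p\ge2$, a deterministic kernel filter of order $2\lceil p/2\rceil$ has constant $1.05(p-1)$. On path features it runs in time polynomial in $E$ and $T$.
2. This order is the smallest possible. If $2m<p$, the best constant for order $2m$ or $2m+1$ is $\Theta\big(\min\{T,n^{1/m}\}^{1-2m/p}\big)$.
3. If features can be sampled, as path features can, a constant arbitrarily close to $p-1$ is attainable at total cost $T^{p/2+O(1)}$. A cost of order $T^{p/2}$ is necessary, both for sampling filters and for kernel filters of any fixed order.

The main idea is to leave the $p$-norm algorithm unsimulated. We instead map each input separately into two spaces with even exponents, in such a way that every linear target remains exactly linear. The underlying inequality comes from complex interpolation [14], which has also been used algorithmically for nearest neighbor search [15]. Our lower bound on the order combines the sign randomization familiar from [6]–[8] with the limited independence construction of [16]. The sampling filter uses importance sampling as in [17], [18] and a truncated mean as in [19].

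Section II proves a version of the $p$-norm bound that tolerates inexact predictions. Section III derives the new filter, and Section IV analyzes it. Section V treats kernels of every order, and Section VI treats running time. Section VII covers other losses. Throughout, real arithmetic and elementary functions have unit cost, and constants in running times may depend on $p$.

## II. THE p-NORM BOUND

Write $e_t=y_t-\hat y_t$ and $\theta_t=\sum_{s\le t}e_sx_s$. The $p$-norm LMS algorithm predicts with a multiple of the gradient of $\frac12\|\cdot\|_p^2$ at $\theta_{t-1}$. Its analysis uses only the following property.

**Lemma 1:** Inequality (1) holds for all $u$ if

$$\|\theta_T\|_p^2\le C\sum_{t=1}^T(2e_t\hat y_t+e_t^2). \tag{2}$$

*Proof:* We have

$$(u\cdot x_t-\hat y_t)^2-(u\cdot x_t-y_t)^2=2e_t\,u\cdot x_t-(2e_t\hat y_t+e_t^2). \tag{3}$$

By (2), the sum over $t$ is at most $2\|u\|_q\|\theta_T\|_p-\|\theta_T\|_p^2/C\le C\|u\|_q^2$. ∎

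In any real or complex $L_r$ space with $2\le r<\infty$,

$$\|\vartheta+z\|_r^2\le\|\vartheta\|_r^2+2\|\vartheta\|_r^{2-r}\,\mathrm{Re}\!\int|\vartheta|^{r-2}\bar\vartheta z+(r-1)\|z\|_r^2, \tag{4}$$

where the middle term is zero if $\vartheta=0$. The real case is the basis of [1], [3], [4]. Appendix I gives a proof that covers both cases.

Our filters are assembled from the following component. Fix $0\le\varepsilon\le1$, and put $\kappa=r-1+2\varepsilon$ and $\beta=1+\varepsilon/T$. An *$r$-norm unit* receives inputs $z_t\in L_r$ with $\|z_t\|_r\le1$ and arbitrary real numbers $e_t$. Define

$$\vartheta_t=\sum_{s\le t}e_sz_s,\qquad D_t=\mathrm{Re}\!\int|\vartheta_{t-1}|^{r-2}\bar\vartheta_{t-1}z_t .$$

The unit keeps a number $R_t\ge0$, starting from $R_0=0$. At trial $t$ it does the following.

- *Prediction step:* Find any $\gamma_t$ with
$$|\gamma_t-R_{t-1}^{2-r}D_t|\le\varepsilon R_{t-1}/\sqrt T, \tag{5}$$
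taking $\gamma_t=0$ if $R_{t-1}=0$. Output $g_t=\beta^{-t}\gamma_t/\kappa$.
- *Update step:* Receive $e_t$ and set $R_t^2=\beta R_{t-1}^2+2e_t\gamma_t+\kappa e_t^2$.

Thus $R_t$ takes the place of $\|\vartheta_t\|_r$, which is never computed. For $\varepsilon=0$ the unit does not need to know $T$.

**Lemma 2:** The numbers $R_t$ are well defined and satisfy

$$R_t^r\ge\|\vartheta_t\|_r^r+\Big(\varepsilon\sum_{s\le t}e_s^2\Big)^{r/2}. \tag{6}$$

Moreover,

$$\|\vartheta_T\|_r^2\le\exp(\varepsilon)\,\kappa\sum_{t=1}^T(2e_tg_t+e_t^2). \tag{7}$$

*Proof:* Adjoin a point of unit mass to the measure space, so that $\|(\vartheta,v)\|_r^r=\|\vartheta\|_r^r+|v|^r$. Let $V_t=(\varepsilon\sum_{s\le t}e_s^2)^{1/2}$. Assuming (6) at $t-1$, choose $v\ge V_{t-1}$ with $\|(\vartheta_{t-1},v)\|_r=R_{t-1}$.

Apply (4) to this vector with increment $(e_tz_t,0)$. By (5) and $2|e_t|R_{t-1}/\sqrt T\le e_t^2+R_{t-1}^2/T$,

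$$\|(\vartheta_t,v)\|_r^2\le R_{t-1}^2+2e_tR_{t-1}^{2-r}D_t+(r-1)e_t^2\le R_t^2-\varepsilon e_t^2 .$$

Since $V_t^2\le v^2+\varepsilon e_t^2$, the triangle inequality for the $(r/2)$-norm on $\mathbf R^2$ gives

$$\|(\vartheta_t,V_t)\|_r^2\le\|(\vartheta_t,v)\|_r^2+\varepsilon e_t^2\le R_t^2 .$$

This proves (6). Finally,

$$\beta^{-T}R_T^2=\sum_t\beta^{-t}(2e_t\gamma_t+\kappa e_t^2)\le\kappa\sum_t(2e_tg_t+e_t^2),$$

and $\beta^T\le\exp(\varepsilon)$. ∎

Taking $r=p$, $z_t=x_t$, $\varepsilon=0$, and $\hat y_t=g_t$ gives the constant $p-1$. If $p$ is even, then $D_t=\sum_i\theta_{t-1,i}^{p-1}x_{t,i}$ expands into $(t-1)^{p-1}$ values of the tensor kernel. This is the filtering form of the observation in [10], [11].

## III. DERIVATION OF THE ALGORITHM

Let $\iota$ be the imaginary unit. For real $a$ and complex $\zeta$, define the signed power

$$a^{[\zeta]}=\mathrm{sign}(a)\exp(\zeta\ln|a|),\qquad 0^{[\zeta]}=0 .$$

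It is multiplicative in $a$. Hence a signed power of a path feature is the product of the signed powers of its edge weights.

Fix exponents $2\le r_0<p<r_1\le\infty$. Define $b,\alpha_0,\alpha_1>0$ by

$$b=\frac1{r_0}-\frac1{r_1},\qquad\frac1p=\frac{\alpha_0}{r_0}+\frac{\alpha_1}{r_1},\qquad\alpha_0+\alpha_1=1 .$$

For $j\in\{0,1\}$, let $\mu_j$ be the measure on $\mathbf R$ with density

$$\frac{\sin\pi\alpha_j}{2\alpha_jb\,\big(\cosh(\pi\tau/b)+\cos\pi\alpha_j\big)}. \tag{8}$$

These are the normalized Poisson kernels of a strip. Their Fourier transforms are [20, 3.983]

$$\hat\mu_j(\lambda)=\int\exp(\iota\lambda\tau)\,d\mu_j(\tau)=\frac{\sinh(\alpha_jb\lambda)}{\alpha_j\sinh(b\lambda)},\qquad\hat\mu_j(0)=1. \tag{9}$$

In particular, each $\mu_j$ is a probability measure.

Equip $\{1,\dots,n\}\times\mathbf R$ with the product of counting measure and $\mu_j$. Map an input $x$ to the function

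$$Z_j(x)(i,\tau)=x_i^{[p(1/r_j+\iota\tau)]}.$$

If $\|x\|_p\le1$, then $\|Z_j(x)\|_{r_j}\le1$. Although the maps $Z_j$ are nonlinear, they control every linear combination of inputs. This is the interpolation inequality of [14] in the form we need, and we prove it directly.

**Lemma 3:** For any $x_t\in\mathbf R^n$ and $e_t\in\mathbf R$, let $N_j=\|\sum_te_tZ_j(x_t)\|_{r_j}$. Then

$$\Big\|\sum_te_tx_t\Big\|_p\le N_0^{\alpha_0}N_1^{\alpha_1}.$$

*Proof:* Write $\zeta_j=1/r_j+\iota\tau$. Note that $1/r_0-1/p=\alpha_1b$ and $1/r_1-1/p=-\alpha_0b$. Apply the identity

$$\exp(B)\sinh A+\exp(-A)\sinh B=\sinh(A+B)$$

with $A=\alpha_0b\lambda$ and $B=\alpha_1b\lambda$. Together with (9), it gives

$$\exp(\lambda/p)=\sum_j\alpha_j\int\exp(\lambda\zeta_j)\,d\mu_j(\tau)\qquad(\lambda\in\mathbf R).$$

Fix $u$ with $\|u\|_q=1$ and a real number $c$. If $u_ix_i\ne0$, substitute $\lambda=c+p\ln|x_i|-q\ln|u_i|$ and multiply by $\exp(-c/p)\,\mathrm{sign}(u_ix_i)|u_i|^q$. Since $q-q/p=1$, we obtain

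$$u_ix_i=\sum_j\alpha_j\exp\Big(\frac c{r_j}-\frac cp\Big)\int U_j(i,\tau)\,Z_j(x)(i,\tau)\,d\mu_j(\tau), \tag{10}$$

where $U_j(i,\tau)=\exp(\iota c\tau)\,u_i^{[q(1-\zeta_j)]}$. If $u_ix_i=0$, both sides of (10) vanish.

The function $U_j$ does not depend on $x$. Its modulus is $|u_i|^{q(1-1/r_j)}$, so it has norm 1 for the exponent dual to $r_j$. Now take $x=x_t$ in (10), multiply by $e_t$, and sum over $i$ and $t$. Hölder's inequality gives

$$u\cdot\sum_te_tx_t\le\alpha_0\exp(c\alpha_1b)N_0+\alpha_1\exp(-c\alpha_0b)N_1 .$$

Choose $\exp(cb)=N_1/N_0$, passing to a limit if some $N_j$ is zero. The right-hand side becomes $N_0^{\alpha_0}N_1^{\alpha_1}$. Maximizing over $u$ completes the proof. ∎

Suppose now that $p>2$ is not an even integer. Let $r_0=2\lfloor p/2\rfloor$ and $r_1=r_0+2$. The *interpolated filter* runs an $r_j$-norm unit on the inputs $Z_j(x_t)$ for $j=0,1$. From their outputs it predicts

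$$\hat y_t=\alpha_0g_{0,t}+\alpha_1g_{1,t},$$

and it feeds the common error $e_t=y_t-\hat y_t$ to both units. For even $p$, we use the same name for the single unit at the end of Section II.

Since $r=r_j$ is even, $|\vartheta|^{r-2}\bar\vartheta=\bar\vartheta^{r/2}\vartheta^{r/2-1}$. Expanding these powers and integrating over $\tau$ shows that unit $j$ has

$$D_t=\sum_{s_1,\dots,s_{r-1}<t}e_{s_1}\cdots e_{s_{r-1}}K_j(x_{s_1},\dots,x_{s_{r-1}},x_t), \tag{11}$$

where

$$K_j(x^1,\dots,x^r)=\sum_i(x_i^1\cdots x_i^r)^{[p/r]}\;\hat\mu_j\!\left(p\ln\left|\frac{x_i^1\cdots x_i^{r/2}}{x_i^{r/2+1}\cdots x_i^r}\right|\right). \tag{12}$$

Terms with a zero factor are omitted. The filter therefore needs just two real kernels, of orders $r_0$ and $r_1$.

## IV. BOUNDS FOR EVERY NORM

**Theorem 1:** Let $2\le p<\infty$ and $0\le\varepsilon\le1/500$. The interpolated filter is a kernel filter of order $2\lceil p/2\rceil$, and it has constant $1.05(p-1)$.

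*Proof:* The even case follows from Lemmas 1 and 2. Otherwise, let $\kappa_j=r_j-1+2\varepsilon$. Lemma 3, the inequality of arithmetic and geometric means, and (7) give

$$\|\theta_T\|_p^2\le\kappa_0^{\alpha_0}\kappa_1^{\alpha_1}\sum_j\alpha_j\frac{N_j^2}{\kappa_j}\le\exp(\varepsilon)\,\kappa_0^{\alpha_0}\kappa_1^{\alpha_1}\sum_t(2e_t\hat y_t+e_t^2). \tag{13}$$

By Lemma 1, the filter has constant $\exp(3\varepsilon)(r_0-1)^{\alpha_0}(r_1-1)^{\alpha_1}$.

It remains to compare this with $p-1$. Let $\phi(s)=\ln(1/s-1)$. The logarithm of $(r_0-1)^{\alpha_0}(r_1-1)^{\alpha_1}/(p-1)$ is the gap at $s=1/p$ between $\phi$ and its chord over $[1/r_1,1/r_0]$.

Since $\phi''(s)\le s^{-2}$, the gap is at most $b^2r_1^2/8=1/(2r_0^2)$. This is at most $1/32$ when $r_0\ge4$. When $r_0=2$, the gap is $(2-4s)\ln3-\phi(s)$. It is largest where $s(1-s)=1/(4\ln3)$, and there it is below $0.041$. Finally, $\exp(0.006+0.041)<1.05$. ∎

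For example, with $p=3$ and $\varepsilon=0$ the filter mixes a 2-norm unit and a 4-norm unit with weights $1/3$ and $2/3$. Its constant is $3^{2/3}\approx2.08$, against 2 for the algorithm that stores all $n$ weights.

The summands in (12) do not factor over the edges of a path. They do factor before we integrate over $\tau$, and this makes the kernels computable.

**Theorem 2:** On path features, the interpolated filter with $\varepsilon=1/500$ can be implemented deterministically so that trial $t$ takes

$$O\big(E\,t^{2\lceil p/2\rceil-1}\log^2(T+1)\big)$$

operations.

*Proof:* The even case is immediate. Otherwise, let $r=r_j$. We have $K_j=\int I(\tau)\,d\mu_j(\tau)$, where

$$I(\tau)=\sum_i\prod_{l\le r/2}(x_i^l)^{[p(1/r-\iota\tau)]}\prod_{l>r/2}(x_i^l)^{[p(1/r+\iota\tau)]}.$$

By multiplicativity, $I(\tau)$ is a sum over paths of products of complex edge weights. It can thus be computed in $O(E)$ operations.

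The function $I$ is entire. For $|\mathrm{Im}\,\tau|<1/r$, the real parts of its $r$ exponents are positive and sum to $p$. Hölder's inequality then gives $|I(\tau)|\le1$, whatever the number and sizes of the features. The density (8) is analytic for $|\mathrm{Im}\,\tau|<b(1-\alpha_j)$, and it is $O(\exp(-\pi|\mathrm{Re}\,\tau|/b))$ on any narrower strip.

We use the following result [21, Theorem 5.1]. Suppose that $w$ is analytic for $|\mathrm{Im}\,\tau|<a$ and tends uniformly to zero there as $|\tau|\to\infty$. Suppose also that $|w|$ has integral at most $M$ on each horizontal line of the strip. Then, for $\Delta>0$,

$$\Big|\Delta\sum_{l\in\mathbf Z}w(l\Delta)-\int_{\mathbf R}w\Big|\le\frac{2M}{\exp(2\pi a/\Delta)-1}.$$

For the product of $I$ and the density (8), we can choose $a$ and $M$ depending only on $p$. To obtain error $\delta$, it is enough to take $1/\Delta=O(\log(1/\delta))$ and keep the nodes with $|\tau|=O(\log(1/\delta))$. Hence $K_j$ can be computed to within $\delta$ in $O(E\log^2(1/\delta))$ operations.

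By (6), $\sum_{s<t}|e_s|\le\sqrt{T/\varepsilon}\,R_{t-1}$. The resulting error in (11) is therefore at most $\delta(T/\varepsilon)^{(r-1)/2}R_{t-1}^{r-1}$. The choice $\delta=(\varepsilon/T)^r$ ensures (5). There are fewer than $t^{r-1}$ terms in (11). ∎

In contrast, the hypotheses of the original algorithm cannot be evaluated to the precision that a kernel formula would give, unless #P problems can be solved in polynomial time.

**Theorem 3:** Fix a rational $p>2$ that is not an even integer. Given path inputs $x_1,\dots,x_t$ with rational weights, rational $e_1,\dots,e_{t-1}$, and $L$ in unary, let $w$ be the gradient of $\frac12\|\cdot\|_p^2$ at $\sum_{s<t}e_sx_s$. It is #P-hard to compute $w\cdot x_t$ to within $2^{-L}$.

The proof is in Appendix II.

## V. BOUNDS FOR EVERY ORDER

Let $C^*(p,k,n,T)$ be the infimum of the constants of all kernel filters of order $k$. Here we allow unlimited computation and any number of kernel evaluations. For a randomized filter, we require (1) only in expectation on each fixed data sequence.

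**Theorem 4:** Let $k\ge2$, $m=\lfloor k/2\rfloor$, $n\ge2$, and $H=\min\{T,n^{1/m}\}$. If $2\le p\le2m$, then $C^*\le1.05(p-1)$. If $2m<p\le\infty$, then

$$\tfrac14H^{1-2m/p}\le C^*(p,k,n,T)\le(2m-1)H^{1-2m/p}.$$

In particular, for finite $p$ a constant independent of $n$ and $T$ is attainable if and only if $k\ge2\lceil p/2\rceil$.

*Proof:* The first claim is Theorem 1, so assume $2m<p$.

We begin with the upper bound in terms of $T$. For $p=\infty$, predicting zero satisfies (2) with $C=T$. For finite $p$, use Lemma 3 with $r_0=2m$ and $r_1=\infty$. We have

$$N_1^2\le\Big(\sum_t|e_t|\Big)^2\le T\sum_te_t^2 .$$

Thus (7) holds in the second space with $\varepsilon=0$, $g_{1,t}=0$, and $\kappa_1=T$. Run only the $2m$-norm unit, with $\varepsilon=0$, and predict $\hat y_t=\alpha_0g_{0,t}$. Since $\alpha_0=2m/p$, calculation (13) gives the constant $(2m-1)^{2m/p}T^{1-2m/p}$.

For the upper bound in terms of $n$, run a $2m$-norm unit with $\varepsilon=0$ on $z_t=n^{1/p-1/(2m)}x_t$ and predict $g_t$. Since $\|\theta_T\|_p\le\|\theta_T\|_{2m}$, Lemmas 1 and 2 give the constant $(2m-1)n^{1/m-2/p}$.

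For the lower bound, let $T_0=2^\nu$ be the largest power of two not exceeding $\min\{T,(n/2)^{1/m}\}$. We use $T_0$ vectors $\xi_t\in\mathbf F_2^{m\nu+1}$ such that any set of at most $2m+1$ of them is linearly independent [16]. For $\nu=0$, take the single vector $(1)$. Otherwise, take

$$(1,a,a^3,\dots,a^{2m-1}),\qquad a\in\mathbf F_{2^\nu},$$

with the first entry written as one bit and the others in a binary basis.

To check independence, suppose a nonempty set of at most $2m+1$ of these vectors sums to zero. The first entry shows that its size is even, and so between 2 and $2m$. The odd power sums of its elements $a$ vanish up to degree $2m-1$. By squaring, all power sums of degrees $1,\dots,2m$ vanish. This contradicts the nonsingularity of the Vandermonde matrix of its nonzero elements.

Use $n_0=2T_0^m\le n$ coordinates, indexed by $i\in\mathbf F_2^{m\nu+1}$. With independent uniform signs $\sigma_t$, set

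$$x_{t,i}=n_0^{-1/p}\sigma_t(-1)^{i\cdot\xi_t},\qquad y_t=n_0^{-1/p}\sigma_t . \tag{14}$$

Fill the other coordinates and the trials after $T_0$ with zeros. Then $\|x_t\|_p\le1$, and the data are noise free for the target $u$ that is the unit vector at $i=0$.

Take any $l\le k$ distinct trials up to $T_0$. Their vectors $\xi_t$ are linearly independent. As $i$ varies, the corresponding coordinates therefore show each of the $2^l$ sign patterns equally often, whatever the $\sigma_t$ are. Changing the $\sigma_t$ merely permutes the coordinates of these $l$ inputs, so no kernel value depends on the signs. It follows that $\hat y_t$ is independent of $\sigma_t$.

The expected loss is thus at least $T_0n_0^{-2/p}$, and some fixed choice of signs gives at least this value. Since $T_0\ge2^{-1-1/m}H$,

$$C^*\ge2^{-2/p}T_0^{1-2m/p}\ge2^{-1-1/m+2m/p}H^{1-2m/p}\ge\tfrac14H^{1-2m/p}. \qquad∎$$

For $k=2$ and $p=\infty$, this recovers the linear lower bound for rotation invariant algorithms [6]–[8]. That bound is the first level of a strict hierarchy. Each even order improves the exponent until it reaches zero, while the following odd order gains at most a constant factor.

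The theorem also shows what the higher order buys. Let $p$ be even and $n$ large, and suppose we want $C/T\le\delta^2$. With order $2m\le p$ this takes $T=\Theta(\delta^{-p/m})$ trials. Our filter then makes $O(T^{2m})=O(\delta^{-2p})$ kernel evaluations in total, regardless of $m$. Passing from order 2 to order $p$ reduces the number of examples from $\delta^{-p}$ to $\delta^{-2}$ within the same bound on evaluations.

## VI. RUNNING TIME

The exponent in Theorem 2 can be roughly halved by randomization. A *sampling filter* accesses an input $x$ in three ways. It may obtain $\|x\|_p$, read a specified coordinate, or draw an index $i$ with probability $P_i=|x_i|^p/\|x\|_p^p$.

For path features, each access takes $O(E)$ operations. To draw an index, raise the absolute edge weights to the power $p$ and compute the total weight of the paths from each vertex to the sink. Then walk from the source with the resulting conditional probabilities.

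**Theorem 5:** Let $2\le p<\infty$ and $0<\varepsilon,\rho<1$. There is a sampling filter that, with probability at least $1-\rho$, satisfies (1) for all $u$ with $C=\exp(3\varepsilon)(p-1)$. This holds even if the data depend on its predictions. Trial $t$ takes

$$O\big(t\,(T/\varepsilon^2)^{p/2}\log(2T/\rho)\big)$$

accesses and operations.

*Proof:* Run one $p$-norm unit on $z_t=x_t$ and predict $g_t$. By Lemmas 1 and 2, it suffices to meet (5) at each trial with conditional probability at least $1-\rho/T$, given success at the earlier trials.

We may assume $R=R_{t-1}>0$ and $x=x_t\ne0$. Define $w_i=(\theta_{t-1,i}/R)^{[p-1]}$. Then $\|w\|_q\le1$ by (6), and $R^{2-p}D_t=R\,w\cdot x$. We must therefore estimate $w\cdot x$ to within $\delta=\varepsilon/\sqrt T$.

Draw $i$ with probability $P_i$ and put $Y=w_ix_i/P_i$. Computing $Y$ takes $O(t)$ accesses, and $\mathbf EY=w\cdot x$. Since $p(q-1)=q$,

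$$\mathbf E|Y|^q=\sum_{i:\,x_i\ne0}|w_i|^q|x_i|^qP_i^{1-q}\le\|w\|_q^q\|x\|_p^q\le1 .$$

Clip $Y$ to $[-B,B]$, where $B=(2/\delta)^{p-1}$. This changes its mean by at most $B^{1-q}=\delta/2$. The clipped variable has second moment at most $B^{2-q}=B\delta/2$. By Bernstein's inequality, the average of $M$ independent copies deviates from its mean by more than $\delta/2$ with probability at most

$$2\exp\Big(-\frac{M\delta^2/4}{B\delta+2B\delta/3}\Big)=2\exp\big(-0.3M(\delta/2)^p\big).$$

The choice $M=\lceil4(2/\delta)^p\ln(2T/\rho)\rceil$ makes this at most $\rho/T$. ∎

For fixed $\varepsilon$ and $\rho$, the total cost is $O(T^{p/2+2}\log T)$. The coefficient of $p$ in this exponent is optimal.

**Theorem 6:** Let $2\le p<\infty$. Suppose that, for every $n$ and every fixed data sequence, a filter satisfies (1) with probability at least $4/5$. Let $Q\ge1$ be an integer.

1. If it is a kernel filter of order $k$ making at most $Q$ evaluations in total, then $Q\ge2^{-k-2}\big(T/(2C)\big)^{p/2}$.
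2. If it is a sampling filter reading at most $Q$ distinct coordinates in total, then $Q\ge\frac12\big(T/(2C)\big)^{p/2}$.

*Proof:* In both cases we take $y_t=n^{-1/p}\sigma_t$ with independent uniform signs. We compare the real run with an *ideal run* that has the same outputs $y_t$ and the same random choices.

In case 1, let $n=2^\nu$ satisfy $2^{k+1}Q\le n<2^{k+2}Q$. Use (14) with $n_0=n$ and independent uniform $\xi_1,\dots,\xi_T\in\mathbf F_2^\nu$. The ideal run answers each of the first $Q$ evaluations as if its distinct inputs showed all sign patterns equally often. It predicts zero from then on if a further evaluation is requested.

The ideal run does not depend on the $\xi_t$. An answer is correct if the at most $k$ vectors $\xi_t$ involved are linearly independent, and this fails with probability at most $2^k/n$. Given the ideal run, the two runs therefore agree with probability at least $1/2$.

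In case 2, let $n=2Q$. The ideal run uses inputs with independent uniform entries $\pm n^{-1/p}$. The real inputs are the same, except that one uniformly chosen coordinate $i^*$ is replaced by $y_t$ at every trial. Norms and sampling distributions are identical in the two runs. Given the ideal run, the runs agree unless it reads coordinate $i^*$, which has probability at most $1/2$.

In either ideal run, $\sigma_t$ is independent of $\hat y_t$ and of the past. With probability at least $1/2$, we thus have $\sigma_t\hat y_t\le0$ on at least $T/2$ trials. The real run consequently has loss at least $Tn^{-2/p}/2$ with probability at least $1/4$.

The real data are noise free for a target of norm 1. Since $1/4>1/5$, we must have $C\ge Tn^{-2/p}/2$. Solving for $n$ gives both claims. ∎

## VII. GENERALIZED LINEAR MODELS AND OTHER LOSSES

Our filters accept arbitrary outputs. After a prediction $a_t$, we may therefore choose any $e_t$ and report $a_t+e_t$ as the output. By (3), bound (1) becomes

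$$2\sum_te_t(u\cdot x_t-a_t)\le\sum_te_t^2+C\|u\|_q^2. \tag{15}$$

The standard consequences of this inequality now hold in kernel form.

Let $h$ be a continuously differentiable transfer function with $0<h'\le c$. As in [1], its matching loss is

$$L(y,y')=\int_{h^{-1}(y)}^{h^{-1}(y')}(h(s)-y)\,ds .$$

**Corollary 1:** The filters of Theorems 1, 2, and 5 achieve each of the following, with the constants, costs, and success probabilities stated there.

1. For outputs $y_t$ in the range of $h$ and all $u$,
$$\sum_tL(h(a_t),h(u\cdot x_t))\le\sum_tL(y_t,h(u\cdot x_t))+\tfrac12cC\|u\|_q^2 .$$
2. For convex 1-Lipschitz losses $\ell_t$, a given $U>0$, and all $\|u\|_q\le U$,
$$\sum_t\ell_t(a_t)\le\sum_t\ell_t(u\cdot x_t)+U\sqrt{CT}.$$

*Proof:* For the first claim, take $e_t=(y_t-h(a_t))/c$. The definition of $L$ gives

$$L(h(a_t),h(u\cdot x_t))-L(y_t,h(u\cdot x_t))=ce_t(u\cdot x_t-a_t)-L(y_t,h(a_t)).$$

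Since $h'\le c$, we also have $L(y_t,h(a_t))\ge ce_t^2/2$. Now sum over $t$ and apply (15).

For the second claim, take $e_t=-\eta\ell_t'(a_t)$, where $\ell_t'$ is a subgradient and $\eta=U\sqrt{C/T}$. By convexity and (15), the difference of the losses is at most $(\eta T+CU^2/\eta)/2=U\sqrt{CT}$. ∎

## VIII. DISCUSSION AND CONCLUSION

For every fixed $p$, the problem posed in [1] has a positive answer. The $p$-norm bound can be attained with kernels, and in polynomial time for all path features. The kernels must have $2\lceil p/2\rceil$ arguments, and Theorem 4 quantifies the loss from using fewer.

A further concern raised in [1] is the storage of past inputs. Because our constants do not grow with $T$, any of the filters may be restarted every $B$ trials. This multiplies the last term of (1) by $\lceil T/B\rceil$ and limits the storage to $B$ inputs.

The results also have limits. Theorem 6 rules out a cost polynomial in both $T$ and $p$ in the two access models studied here. In particular, kernels of fixed order do not avoid a cost of order $n$ when the target is one of $n$ features of equal magnitude. The lower bounds do not apply to algorithms that inspect the edge weights directly. We have not analyzed numerical stability or moving targets. It also remains open whether a deterministic filter can match the exponent of Theorem 5.

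## APPENDIX I
## PROOF OF (4)

Let $G(s)=\int|\vartheta+sz|^r$ for real $s$. If $G$ vanishes somewhere, then $\vartheta$ is a real multiple of $z$. In that case (4) holds with equality when $r-1$ is replaced by 1.

Otherwise, differentiation and Hölder's inequality give

$$G''(s)\le r(r-1)\int|\vartheta+sz|^{r-2}|z|^2\le r(r-1)G(s)^{1-2/r}\|z\|_r^2 .$$

Since $2/r\le1$,

$$(G^{2/r})''\le\frac2rG^{2/r-1}G''\le2(r-1)\|z\|_r^2 .$$

The derivative of $G^{2/r}$ at zero is the middle term of (4). Taylor's theorem completes the proof.

## APPENDIX II
## PROOF OF THEOREM 3

We reduce from counting the independent sets of a graph, which is equivalent to the #P-complete monotone 2-SAT counting problem [22]. Let the graph have $d$ vertices and at least one edge.

Use a chain of $d$ pairs of parallel edges, so that features correspond to vertex sets $S$. Setting all weights to 1 gives the all-ones input $\mathbf 1$. For each edge of the given graph, there is also a path input that indicates whether $S$ contains both endpoints. It is obtained by setting to zero the two chain edges that omit those endpoints.

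Let $\theta$ be the sum of these indicator inputs plus $s\mathbf 1$, where $s$ is rational and $|s|\le1/2$. Then $\theta_S=m(S)+s$, where $m(S)$ is the number of edges inside $S$. With $\psi(a)=a^{[p-1]}$, define

$$F(s)=\sum_S\psi(m(S)+s)=\|\theta\|_p^{p-2}\,w\cdot\mathbf 1 .$$

Now $\|\theta\|_p^2=w\cdot\theta$ is a known linear combination of values of $w$ on path inputs, and $1/2\le\|\theta\|_p\le2^{O(d)}$. An oracle for the stated problem therefore gives $F(s)$ to any polynomial number of bits in polynomial time.

Let $r=\lceil p\rceil$. A continuous function whose $r$th differences all vanish is a polynomial, and $\psi$ is not a polynomial because $p$ is not even. Hence there are fixed rationals $a,\Delta$ with

$$c=\sum_{l=0}^r(-1)^l\binom rl\psi(a+l\Delta)\ne0 .$$

The function $\psi$ is positively homogeneous of degree $p-1$, and its $r$th derivative is bounded on $[1/2,\infty)$. Let $N$ be the number of sets with $m(S)=0$. For sufficiently small $\eta>0$,

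$$\sum_{l=0}^r(-1)^l\binom rlF\big(\eta(a+l\Delta)\big)=c\,\eta^{p-1}N+O(2^d\eta^r).$$

Take $\eta$ to be a sufficiently small fixed rational multiple of $2^{-d}$. Since $r\ge p$, the remainder is below $|c|\eta^{p-1}/4$. Evaluating the left-hand side to $O(d)$ bits, dividing by $c\eta^{p-1}$, and rounding gives $N$, the number of independent sets.
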